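\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathsf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dto}{\overset{D}{\to}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Martingale Kernel Two-Sample Tests Need No Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The martingale MMD (mMMD) test of Chatterjee and Ramdas reweights the rows of the MMD U-statistic to make its null limit Gaussian. We show that the reweighting is unnecessary. The ordinary MMD statistic, divided by the square root of its martingale quadratic variation, is stochastically smaller than a standard Gaussian under the null, up to an error controlled by an observable quantity. This holds in every dimension and for every positive definite kernel, including kernels tuned on the pooled sample. A normal quantile therefore calibrates the test without resampling or sample splitting. In the high-dimensional regime the test has the full power of the MMD, where the cross-MMD loses a factor $\sqrt2$. The core of the proof is an exact inequality for weighted multivariate Dickey--Fuller ratios. We also settle the minimax question that Chatterjee and Ramdas left open. Row weights $i^{-\gamma}$ give a minimax optimal test for every $\gamma\in[0,1)$, while the mMMD, which is the case $\gamma=1$, is suboptimal by a logarithmic factor that we determine.
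\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent samples in a space $\mathcal X$, and consider the hypotheses
\begin{equation}
\mathbf H_0:P=Q\qquad\text{and}\qquad \mathbf H_1:P\neq Q.
\end{equation}
The standard kernel test rejects for large values of a U-statistic that estimates the squared Maximum Mean Discrepancy (MMD) \citep{gretton}. Its null law is approximately a weighted sum of centered $\chi^2_1$ variables. The weights are unknown, and the law can be anything from a single $\chi^2_1$ to a Gaussian. The threshold is therefore usually found by resampling.

Two recent proposals change the statistic so that it is Gaussian in all these cases. The cross-MMD of \citet{shekhar} discards half of the kernel matrix and loses a factor $\sqrt2$ in high dimension. The mMMD of \citet{cr} keeps the whole matrix but divides its $i$th row by $i$.

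A one-sided test does not need a Gaussian null law, however. It only needs a null law that lies to the left of the Gaussian. We prove that the unmodified statistic has this property once it is normalized as a martingale.

\subsection{Overview of the Results}

For a positive definite kernel $\K$, put
\[
H_{ij}=\K(X_i,X_j)+\K(Y_i,Y_j)-\K(X_i,Y_j)-\K(X_j,Y_i),\qquad D_i=\sum_{j<i}H_{ij}.
\]
\citet{cr} introduced the family of statistics
\begin{equation}\label{eq:eta}
\eta_{n,\gamma}=\frac{M_{n,\gamma}}{\sqrt{V_{n,\gamma}}},\qquad
M_{n,\gamma}=\sum_{i=2}^n i^{-\gamma}D_i,\qquad V_{n,\gamma}=\sum_{i=2}^n i^{-2\gamma}D_i^2,\qquad 0\le\gamma\le1,
\end{equation}
and the tests $\Psi_{n,\gamma}=\one\{\eta_{n,\gamma}>z_{1-\alpha}\}$. We set $0/0=0$. The mMMD test is $\Psi_{n,1}$, while $M_{n,0}$ is a multiple of the ordinary U-statistic. For $\gamma<1$ they prove validity only under a spectral condition that excludes every fixed kernel. Our results show that $\gamma<1$ can be used without any such condition.

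\begin{enumerate}
\item \emph{Validity.} For every $\gamma<1$ and every $z\in\R$, under $\mathbf H_0$,
\[
\P(\eta_{n,\gamma}>z)\le 1-\Phi(z)+o(1),
\]
whatever the spectrum of the kernel. The error is bounded in finite samples by a power of a quantity computed from the kernel matrix (Theorem~\ref{thm:finite}). For the Brownian limit of the statistic the inequality is exact (Theorem~\ref{thm:limit}).

\item \emph{Power.} When no eigenvalue of the kernel dominates, the efficiency of $\Psi_{n,\gamma}$ relative to the MMD test with known null variance is $2\sqrt{1-\gamma}/(2-\gamma)$. This equals one at $\gamma=0$ (Theorem~\ref{thm:alt}).

\item \emph{Minimax rates.} Against $\beta$-smooth alternatives in $\R^d$, every $\gamma<1$ attains the optimal separation rate. The mMMD misses it by exactly the factor $(\log n)^{\beta/(d+4\beta)}$ (Theorem~\ref{thm:minimax}).
\end{enumerate}

The first two results extend to testing the mean of a random element of a Hilbert space, with no symmetry assumed (Section~\ref{sec:ext}). They answer a question of \citet{kr}: the factor $\sqrt2$ is not a necessary price of dimension-agnostic inference.

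\subsection{Related Works}

Cross U-statistics were introduced by \citet{kr} and adapted to the MMD by \citet{shekhar}. The row weighting of \citet{cr} has been carried over to independence testing by \citet{laumann} and to sequential inference by \citet{lch}, who point out that it inflates the null variance by a factor of order $\log n$. \citet{cr} prove minimax optimality for $\gamma<(d+8\beta)/(2d+8\beta)$. They leave the remaining range open, and suggest on the basis of simulations that $\gamma=1$ may be optimal too.

The unweighted statistic is asymptotically normal when no eigenvalue dominates \citep{hall,ly,gao}. Tests that standardize it by a consistent variance estimate do not keep their level outside that regime. Resampling keeps the level, and \citet{cheap} make it much cheaper, but the threshold is then still simulated.

The closest earlier idea is to bound the null law by a universal one. \citet{sb} do this for Gaussian quadratic forms normalized by their mean, and \citet{shen} use a centered $\chi^2_1$ threshold for distance correlation. Those thresholds are designed for small $\alpha$. They are tight for kernels of rank one and conservative in high dimension. Our bound holds at all levels, and it is tight in high dimension.

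For a kernel of rank one, the null limit of $\eta_{n,0}$ is the Dickey--Fuller $t$-distribution \citep{white,df}, which is known to resemble a Gaussian shifted to the left \citep{abadir}. Expansions for martingales \citep{mykland} describe such shifts to first order, and general inequalities for self-normalized martingales \citep{dkl} give tail bounds with additional factors. Neither gives a stochastic ordering, and we know of no earlier proof of one for a general spectrum. Our proof combines Stein's equation with the Laplace transforms of squared Bessel processes studied by \citet{py}. The passage to finite samples uses the replacement method for multilinear forms of \citet{rotar}, which \citet{huang} applied to kernel statistics.

\section{The Self-Normalized MMD Test}

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $\K$ is measurable and positive definite, with a separable reproducing kernel Hilbert space. Put $\xi_i=\K(X_i,\cdot)-\K(Y_i,\cdot)$, so that $H_{ij}=\langle\xi_i,\xi_j\rangle$. The space, the kernel and the distributions may all change with $n$.

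The following population quantities are used when $\K$ is not random and $\E\|\xi_1\|^2<\infty$. Let $\mu$ and $\Sigma$ be the mean and the covariance operator of $\xi_1$, and let $\|\Sigma\|$ be the operator norm. Then $\delta=\|\mu\|$ is the MMD between $P$ and $Q$. Write $\bar\xi_i=\xi_i-\mu$ and $G_{ij}=\langle\bar\xi_i,\bar\xi_j\rangle$, assume that $\Sigma\ne0$, and define
\begin{equation}
\sigma^2=\E G_{12}^2=\operatorname{tr}\Sigma^2,\qquad
s_n=\frac{n\delta^2}{\sqrt2\,\sigma},\qquad
L_n=\frac{\E G_{12}^4}{n^2\sigma^4}+\frac{\E[G_{12}^2G_{13}^2]}{n\sigma^4}.
\end{equation}
The U-statistic $U_n=\binom n2^{-1}M_{n,0}$ has mean $\delta^2$, and its degenerate part has standard deviation about $\sqrt2\sigma/n$. Thus $s_n$ is its signal-to-noise ratio. The quantity $L_n$ is the usual Lyapunov ratio.

If $|\K|\le1$, then $\|\bar\xi_1\|\le4$. Since $\E\langle\bar\xi_1,\Sigma\bar\xi_1\rangle=\sigma^2$ and $\|\Sigma\|\le\sigma$, this gives
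\begin{equation}\label{eq:bdd}
\E G_{12}^4\le C\sigma^2,\qquad
\E[G_{12}^2G_{13}^2]=\E\langle\bar\xi_1,\Sigma\bar\xi_1\rangle^2\le C\sigma^3.
\end{equation}
For such kernels $L_n\to0$ as soon as $n\sigma\to\infty$.

\subsection{Deriving the Test}

Under $\mathbf H_0$, the variables $D_i=\langle\xi_1+\dots+\xi_{i-1},\xi_i\rangle$ are martingale differences. Replacing the partial sums by a Brownian motion and diagonalizing $\Sigma$ leads to the following object. Let $B_1,B_2,\dots$ be independent standard Brownian motions, let $\lambda\in\ell^2$ be nonzero, and let $w$ be a measurable function with $0<\int_0^1tw(t)^2dt<\infty$. Define
\begin{equation}\label{eq:MV}
M=\sum_k\lambda_k\int_0^1wB_k\,dB_k,\qquad
V=\sum_k\lambda_k^2\int_0^1w^2B_k^2\,dt,\qquad
\eta(\lambda,w)=\frac M{\sqrt V}.
\end{equation}
The statistic $\eta_{n,\gamma}$ corresponds to $w(t)=t^{-\gamma}$, with $\lambda$ the spectrum of $\Sigma$.

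The numerator $M$ has a heavier right tail than a Gaussian, but $V$ tends to be large when $M$ is large. Validity requires the second effect to outweigh the first for every spectrum and at every threshold. There is no room to spare, because $\E V=\Var M$ and $\eta(\lambda,w)$ tends to $\mathrm N(0,1)$ as the spectrum flattens. One could make room by using the jackknife-type normalizer $\sum_i(\sum_{j\ne i}H_{ij})^2$. Its null mean is $2\Var M_{n,0}$, so that choice would bring back the factor $\sqrt2$.

\section{Null Distribution of the Test Statistic}\label{sec:null}

We begin with the exact inequality.

\begin{theorem}\label{thm:limit}
Suppose that $w\ge0$ and $\lambda_k\ge0$ for all $k$.
\begin{enumerate}
\item[(a)] For every $z\in\R$, $\ \P(\eta(\lambda,w)>z)\le1-\Phi(z)$.
\item[(b)] The $1$-Wasserstein distance between $\eta(\lambda,w)$ and $\mathrm N(0,1)$ equals $-\E\eta(\lambda,w)$. Up to positive factors depending only on $w$, it is bounded above and below by $\sum_k\lambda_k^3/(\sum_k\lambda_k^2)^{3/2}$.
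\item[(c)] For $w\equiv1$, this distance is largest when only one $\lambda_k$ is nonzero. Its value is then
\[
\frac1{\sqrt{2\pi}}\int_0^\infty\Big(1-\frac{\tanh u}u\Big)\frac{du}{\sqrt{\cosh u}}\approx0.42.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. It identifies $z\mapsto1-\Phi(z)-\P(\eta(\lambda,w)>z)$ as the density of an explicit positive measure built from squared Bessel processes.

For the finite-sample version, define
\begin{equation}
\rho_n=\frac{\max_iH_{ii}}{\big(\sum_{i\ne j}H_{ij}^2\big)^{1/2}},
\end{equation}
with $\rho_n=\infty$ if the denominator vanishes. Both $\rho_n$ and $\eta_{n,\gamma}$ are computed in one pass over the kernel matrix.

\begin{theorem}\label{thm:finite}
For each $\gamma\in[0,1)$ there are constants $C,c>0$, depending only on $\gamma$, with the following property. Let $n\ge2$ and let $P=Q$ be arbitrary. Let $\K$ be any positive definite kernel, which may depend on the data through the unordered pooled sample. Then for every $z\in\R$, almost surely,
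\[
\P(\eta_{n,\gamma}>z\mid\rho_n)\le1-\Phi(z)+C\rho_n^{\,c}.
\]
For $\gamma=0$ one may take any $c<1/8$, with $C$ depending on $c$. In particular, $\limsup_n\E\Psi_{n,\gamma}\le\alpha$ whenever $\rho_n\to0$ in probability.
\end{theorem}

The theorem has no moment assumption and no spectral assumption. The next proposition shows that $\rho_n$ is small in the usual settings.

\begin{proposition}\label{prop:rho}
Under $\mathbf H_0$, $\rho_n\to0$ in probability in each of the following cases.
\begin{enumerate}
\item[(i)] $\K$ and $P$ are fixed, $\E\K(X_1,X_1)<\infty$ and $\sigma>0$.
\item[(ii)] $\K$ is not random, $|\K|\le1$ and $n\sigma\to\infty$, with $\K$, $P$ and $\mathcal X$ varying freely.
\item[(iii)] $P$ is fixed and is not a point mass, and $\K$ is a Gaussian or Laplace kernel whose data-driven bandwidth converges in probability to a positive constant.
\end{enumerate}
\end{proposition}

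Case (iii) includes the median heuristic whenever the distance between two independent observations has a unique positive median. \citet{cr} use that heuristic in their experiments, and note that their theory does not cover it. They also suspect that the null limit for a fixed kernel is not Gaussian when $\gamma<1$. This is correct.

\begin{corollary}\label{cor:fixed}
Let $\K$ and $P=Q$ be fixed with $\E G_{12}^4<\infty$, and let $\lambda$ be the spectrum of $\Sigma$. For $\gamma\in[0,1)$ we have $\eta_{n,\gamma}\dto\eta(\lambda,t^{-\gamma})$, and the limit is not $\mathrm N(0,1)$.
\end{corollary}

\begin{remark}
For a fixed kernel the test is therefore conservative, by an amount that Theorem~\ref{thm:limit}(c) bounds uniformly. In the rank-one case, the Dickey--Fuller tables show that $\Psi_{n,0}$ at nominal level $5\%$ has limiting size about $2.4\%$. Positive definiteness is essential, since $\eta(-\lambda,w)=-\eta(\lambda,w)$. A negative definite kernel of rank one would give a size close to $10\%$.
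\end{remark}

\section{Consistency of the Test}

The following bound holds for every spectrum.

\begin{theorem}\label{thm:cons}
Let $\gamma\in[0,1]$, $n\ge2$ and $\delta>0$. Put $\Lambda_n=1$ if $\gamma<1$ and $\Lambda_n=\log n$ if $\gamma=1$. Then for every $z\ge0$,
\[
\P(\eta_{n,\gamma}\le z)\le C_\gamma(1+z^2)\Big(\frac{\Lambda_n}{s_n^2}+\frac1{s_n}+\frac1n\Big).
\]
\end{theorem}

For $\gamma<1$ the power thus tends to one whenever the signal-to-noise ratio of $U_n$ diverges. For a bounded kernel it suffices that $\sqrt n\,\delta\to\infty$.

\section{Distribution under the Alternative}

\begin{theorem}\label{thm:alt}
Let $s\in[0,\infty)$.
\begin{enumerate}
\item[(a)] Let $\gamma\in[0,1)$. If $L_n\to0$, $\|\Sigma\|/\sigma\to0$ and $s_n\to s$, then
\[
\eta_{n,\gamma}\dto\mathrm N(e_\gamma s,1),\qquad e_\gamma=\frac{2\sqrt{1-\gamma}}{2-\gamma}.
\]
Moreover, $\eta_{n,0}=nU_n/(\sqrt2\sigma)+o_P(1)$.
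\item[(b)] Suppose that $|\K|\le1$, $\E|H_{12}|=O(\sigma^2)$ and $n\sigma\to\infty$. If $s_n\sqrt{2/\log(n\sigma)}\to s$, then $\eta_{n,1}\dto\mathrm N(s,1)$.
\end{enumerate}
\end{theorem}

The conditions in (a) are the standard ones under which $U_n$ is asymptotically normal \citep{hall}. In that regime $\Psi_{n,0}$ agrees, with probability tending to one, with the MMD test that knows $\sigma$. The factor corresponding to $e_\gamma$ for a cross U-statistic is $1/\sqrt2$ \citep[Theorem~2.6]{kr}.

Part (b) applies to any bounded kernel for which $\sigma$ stays away from zero, and also to Gaussian kernels with shrinking bandwidth. In the first case it shows that the power of the mMMD tends to $\alpha$ whenever $\delta=O(n^{-1/2})$.

\section{Minimax Optimality against Smooth Alternatives}

Fix $d\ge1$ and $\beta,R>0$. As in \citet{ly}, let $\mathcal W$ be the set of densities $p$ on $\R^d$ with
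\[
\int(1+|\omega|^2)^\beta|\mathcal Fp(\omega)|^2d\omega\le R^2,
\]
where $\mathcal F$ is the unitary Fourier transform. We use the kernel $\K(x,y)=\exp(-\nu_n|x-y|^2)$.

Call a test \emph{valid} if, for each $r>0$, its largest rejection probability over the nulls $p=q\in\mathcal W$ with $\|p\|_2\ge r$ is at most $\alpha+o(1)$. Write $\mathrm{Pow}_{n,\gamma}(\Delta)$ for the infimum of $\E\Psi_{n,\gamma}$ over $p,q\in\mathcal W$ with $\|p-q\|_2\ge\Delta$. The minimax separation rate for this problem is $n^{-2\beta/(d+4\beta)}$ \citep{ly}.

\begin{theorem}\label{thm:minimax}
Define
\[
\Delta^*_{n,\gamma}=\begin{cases}n^{-2\beta/(d+4\beta)},&0\le\gamma<1,\\[2pt]
\big(\sqrt{\log n}/n\big)^{2\beta/(d+4\beta)},&\gamma=1.\end{cases}
\]
\begin{enumerate}
\item[(a)] Let $\gamma\in[0,1]$ and $\nu_n=(\Delta^*_{n,\gamma})^{-2/\beta}$. Then $\Psi_{n,\gamma}$ is valid, and $\mathrm{Pow}_{n,\gamma}(\Delta_n)\to1$ whenever $\Delta_n/\Delta^*_{n,\gamma}\to\infty$.
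\item[(b)] Let $0<\Delta_n=o(\Delta^*_{n,1})$. For every sequence $1\le\nu_n=o(n^{4/d})$, we have $\limsup_n\mathrm{Pow}_{n,1}(\Delta_n)\le\alpha$.
\end{enumerate}
\end{theorem}

So the mMMD is the only member of the family \eqref{eq:eta} that is not minimax optimal, and retuning the bandwidth does not repair it. The restriction $\nu_n=o(n^{4/d})$ says only that the number of pairs of observations within one bandwidth of each other diverges.

\section{Extensions}\label{sec:ext}

Validity does not depend on the symmetry of the two-sample null. Let $\xi_1,\dots,\xi_n$ be any i.i.d.\ square-integrable elements of a separable Hilbert space. Put $H_{ij}=\langle\xi_i,\xi_j\rangle$, keep the notation of \eqref{eq:eta} and Section~\ref{sec:prelim}, and consider the null hypothesis $\mu=0$. This covers tests of a mean vector or a covariance matrix, and kernel goodness-of-fit tests.

\begin{theorem}\label{thm:iid}
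Let $\gamma\in[0,1)$ and $\mu=0$. With $c$ as in Theorem~\ref{thm:finite}, and $C$ depending only on $\gamma$ and $c$,
\[
\P(\eta_{n,\gamma}>z)\le1-\Phi(z)+CL_n^{\,c}\qquad\text{for all }n\ge2,\ z\in\R.
\]
Theorems~\ref{thm:cons} and~\ref{thm:alt}(a) also hold in this setting.
\end{theorem}

\begin{remark}[The price of dimension-agnostic inference]
\citet{kr} call a $p$-value dimension-agnostic if it is asymptotically valid at all levels, uniformly over the null class, however the dimension grows. They ask whether this property forces the factor $\sqrt2$. By Theorem~\ref{thm:iid}, $1-\Phi(\eta_{n,0})$ is dimension-agnostic over any class on which $\E G_{12}^4/\sigma^4$ is bounded. Now let $\xi_i\sim\mathrm N(\mu,I_d)$ with $d\to\infty$ and $n|\mu|^2/\sqrt{2d}\to s$. By Theorem~\ref{thm:alt}(a), the power tends to $\Phi(s-z_{1-\alpha})$. This is also the limiting power of the $\chi^2$ test that knows the covariance, which is maximin. So there is no price in this problem.
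\end{remark}

\section{Conclusion and Future Work}

The martingale normalization of \citet{cr} is enough by itself to calibrate the MMD with a normal quantile. Dropping their row weights keeps the test valid, makes it minimax optimal, and recovers the full power of the MMD in high dimension.

Some limitations remain. The test is conservative when a few eigenvalues dominate, and there we prove only that it detects signals of the same order as the MMD. Like the mMMD and the cross-MMD, it depends on the order of the observations. The constant in Theorem~\ref{thm:finite} is not explicit, and we do not expect the exponent to be sharp. Finding the right exponent, and extending the inequality to kernel independence tests, are natural next problems.

\appendix
\part*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We first record that $\int_0^1w^2B_1^2dt$ has finite negative moments of all orders. Indeed, it is a nonnegative Gaussian quadratic form of infinite rank, so for every $r$ it dominates a positive multiple of a $\chi^2_r$ variable. If $\sum_k\lambda_k^2=1$, Jensen's inequality gives
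\begin{equation}\label{eq:neg}
\E V^{-p}\le\E\Big(\int_0^1w^2B_1^2dt\Big)^{-p}<\infty\qquad(p>0).
\end{equation}

It suffices to treat bounded $w$ and finitely supported $\lambda$. To see this, replace $w$ by $w\wedge N$ and keep only $\lambda_1,\dots,\lambda_N$. As $N\to\infty$, the numerators converge in $L^2$ and the quadratic variations increase to $V$. By \eqref{eq:neg}, the ratios converge in $L^1$. The constants obtained below for part (b) also converge, so all three assertions pass to the limit. We make this reduction for the rest of the section.

\subsection{A Laplace transform}

For a step function $b:[0,1]\to[0,4]$, let $X\ge0$ be the squared Bessel process of time-varying dimension $b$, driven by a Brownian motion $W$:
\[
dX=b\,dt+2\sqrt X\,dW,\qquad X_0=0.
\]
Put $M^b_t=\int_0^tw\sqrt X\,dW$ and $V_t^b=\int_0^tw^2X\,ds$, and omit the subscript when $t=1$. For $b\equiv1$ the process $X$ is the square of a Brownian motion, so $(M^b,V^b)$ has the law of $(\int wB_1dB_1,\int w^2B_1^2dt)$. For $\theta\in\R$ and $\kappa>0$, let
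\[
F_{\theta,\kappa}(m,v)=\exp\big(\theta m-\tfrac12(\theta^2+\kappa)v\big).
\]

\begin{lemma}\label{lem:riccati}
The equation
\begin{equation}\label{eq:ric}
a'=a^2-2\theta wa-\kappa w^2,\qquad a(1)=0,
\end{equation}
has a unique absolutely continuous solution on $[0,1]$. It satisfies
\begin{equation}\label{eq:a}
a(t)=\kappa\int_t^1w(r)^2\exp\Big(\int_t^r(2\theta w-a)\Big)dr,
\end{equation}
and for every $b$ as above,
\begin{equation}\label{eq:lap}
\E F_{\theta,\kappa}(M^b,V^b)=\exp\Big(-\frac12\int_0^1ab\Big).
\end{equation}
\end{lemma}

\begin{proof}
Read \eqref{eq:ric} as a linear equation with coefficient $a-2\theta w$. This gives \eqref{eq:a} on the interval where the solution exists. There $0\le a\le\kappa\|w\|_\infty^2e^{2|\theta|\|w\|_\infty}$, so the solution exists on all of $[0,1]$. Define
\[
N_t=\theta M^b_t-\tfrac12(\theta^2+\kappa)V^b_t-\tfrac12a(t)X_t+\tfrac12\int_0^tab.
\]
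Since $(\theta^2+\kappa)w^2+a'=(\theta w-a)^2$, It\^o's formula gives
\[
dN=(\theta w-a)\sqrt X\,dW-\tfrac12(\theta w-a)^2X\,dt.
\]
Hence $e^N$ is a stochastic exponential. Comparison with the squared Bessel process of dimension $4$ gives $\sup_{t\le1}\E e^{X_t/4}<\infty$. By Jensen's inequality, Novikov's condition then holds on all sufficiently short intervals, so $e^N$ is a martingale \citep[Corollary~3.5.14]{ks}. The identity $\E e^{N_1}=1$ is \eqref{eq:lap}.
\end{proof}

\subsection{A Stein identity with a positive remainder measure}

If $M$ were $\mathrm N(0,V)$ conditionally on $V$, the left side of \eqref{eq:stein} below would vanish. The lemma expresses the discrepancy through the heat operator and a positive measure.

\begin{lemma}\label{lem:stein}
There is a finite positive measure $\pi$ on $\R\times[0,\infty)$ such that
\begin{equation}\label{eq:stein}
\E\big[MF(M,V)-VF_m(M,V)\big]=\int\E\Big[\big(\tfrac12F_{mm}+F_v\big)(M+m,V+v)\Big]\pi(dm,dv)
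\end{equation}
for every smooth $F$ for which $F$, $F_m$, $F_{mm}$ and $F_v$ are bounded. Its total mass is
\[
|\pi|=c_w\sum_k\lambda_k^3,\qquad c_w=2\iint_{0<t<r<1}t\,w(t)w(r)^2\,dt\,dr,
\]
and $\int v\,d\pi\le4|\pi|\,\E V$.
\end{lemma}

\begin{proof}
First take $\lambda=(1,0,0,\dots)$, and let $\phi(\theta,\kappa)=\E F_{\theta,\kappa}(M,V)$. By \eqref{eq:lap}, $\log\phi=-\frac12\int_0^1a$. The derivative $\dot a=\partial_\theta a$, taken at fixed $\kappa$, solves $\dot a'=2(a-\theta w)\dot a-2wa$ with $\dot a(1)=0$. Therefore
\[
\dot a(s)=2\int_s^1w(t)a(t)\exp\Big(\int_s^t(2\theta w-2a)\Big)dt.
\]
Substituting \eqref{eq:a} for the factor $a(t)$ gives
\begin{equation}\label{eq:triple}
\partial_\theta\log\phi=-\kappa\iiint_{0<s<t<r<1}w(t)w(r)^2\exp\Big(2\theta\int_s^rw-2\int_s^ta-\int_t^ra\Big)ds\,dt\,dr.
\end{equation}
The exponential here is again a Laplace transform. Take $b=4\cdot\one_{[s,t)}+2\cdot\one_{[t,r)}$, and let $\pi_{s,t,r}$ be the law of $(M^b+2\int_s^rw,\ V^b)$. By \eqref{eq:lap}, the exponential equals $\int F_{\theta,\kappa}\,d\pi_{s,t,r}$. Set
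\[
\pi=2\iiint_{0<s<t<r<1}w(t)w(r)^2\,\pi_{s,t,r}\,ds\,dt\,dr.
\]
This measure is positive because $w\ge0$, and it does not depend on $(\theta,\kappa)$. Equation \eqref{eq:triple} becomes
\begin{equation}\label{eq:logder}
\partial_\theta\log\phi=-\frac\kappa2\int F_{\theta,\kappa}\,d\pi.
\end{equation}

For general $\lambda$, the coordinates are independent, so $\log\phi$ is a sum over $k$. Hence \eqref{eq:logder} holds with $\pi$ the sum of the measures built from the weights $\lambda_kw\ge0$. The formula for $|\pi|$ follows. The bound on $\int v\,d\pi$ follows from $\E X_t\le4t$.

Multiply \eqref{eq:logder} by $\phi$, and write $u=(\theta^2+\kappa)/2$. We obtain
\[
\E\big[(M-\theta V)e^{\theta M-uV}\big]=\Big(\frac{\theta^2}2-u\Big)\int\E\, e^{\theta(M+m)-u(V+v)}\,\pi(dm,dv)\qquad(u>\theta^2/2).
\]
This is \eqref{eq:stein} for $F=e^{\theta m-uv}$. The Laplace transforms of $(M,V)$ and of $\pi$ are finite on the open convex set $\{u>\theta^2/2\}$, so both sides are holomorphic on the tube over that set. The identity therefore holds for $\theta\in i\R$ and $u\in1+i\R$. Fourier inversion applied to $e^vF$ gives \eqref{eq:stein} for $F\in C_c^\infty(\R^2)$. The general case follows by multiplying $F$ by expanding smooth cutoffs and using dominated convergence.
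\end{proof}

\subsection{Completing the proof}

\paragraph{Part (a).} Write $\eta=\eta(\lambda,w)$ and let $Z\sim\mathrm N(0,1)$. Take $\psi$ with $\psi'\in C_c^\infty(\R)$, and let $f$ be the bounded solution of Stein's equation
\[
xf(x)-f'(x)=\psi(x)-\E\psi(Z).
\]
It is smooth, and $f$, $f'$, $f''$ are bounded \citep[Lemma~2.4]{cgs}. Differentiating the equation gives $f+xf'-f''=\psi'$, so $xf'$ is bounded too.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\eps]$, $\chi=1$ on $[2\eps,\infty)$ and $\chi'\le2/\eps$. Put $F(m,v)=\chi(v)v^{-1/2}f(x)$, where $x=m/\sqrt v$. Then $F$ is admissible in Lemma~\ref{lem:stein}, and
\begin{align*}
mF-vF_m&=\chi(v)\big(\psi(x)-\E\psi(Z)\big),\\
\tfrac12F_{mm}+F_v&=-\tfrac12\chi(v)v^{-3/2}\psi'(x)+\chi'(v)v^{-1/2}f(x).
\end{align*}
The last term is at most $Cv^{-3/2}\one\{v\le2\eps\}$ in absolute value. Let $\eps\to0$ in \eqref{eq:stein}, using \eqref{eq:neg} and dominated convergence. This gives
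\begin{equation}\label{eq:exact}
\int\psi'(z)\big[1-\Phi(z)-\P(\eta>z)\big]dz
=\frac12\int\E\bigg[\frac{\psi'\big((M+m)/\sqrt{V+v}\big)}{(V+v)^{3/2}}\bigg]\pi(dm,dv),
\end{equation}
because the left side equals $\E\psi(Z)-\E\psi(\eta)$. The right side is nonnegative whenever $\psi'\ge0$. So the bracket on the left is nonnegative for almost every $z$, and by right continuity for every $z$.

\paragraph{Part (b).} By (a), the Wasserstein distance is the integral of that bracket, which is $-\E\eta$. Letting $\psi'\uparrow1$ in \eqref{eq:exact} gives
\[
-\E\eta=\frac12\int\E(V+v)^{-3/2}\,d\pi.
\]
By Jensen's inequality and Lemma~\ref{lem:stein}, this lies between $\frac12|\pi|(5\E V)^{-3/2}$ and $\frac12|\pi|\E V^{-3/2}$. Normalize so that $\sum_k\lambda_k^2=1$. Then $\E V=\int tw^2dt$, and \eqref{eq:neg} bounds $\E V^{-3/2}$. Finally, $c_w>0$, and the Cauchy--Schwarz inequality gives $c_w\le\sqrt2(\int tw^2dt)^{3/2}$.

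\paragraph{Part (c).} For the constant weight $\lambda_k$, solving \eqref{eq:ric} gives the formula of \citet{white},
\[
\phi=\Big[e^{\theta\lambda_k}\Big(\cosh(\lambda_ku)-\frac\theta u\sinh(\lambda_ku)\Big)\Big]^{-1/2},\qquad u=\sqrt{\theta^2+\kappa}.
\]
Take the product over $k$ and differentiate at $\theta=0$. With $S(u)=\sum_k\log\cosh(\lambda_ku)$ and $g(x)=\coth x-1/x$, we get
\[
\E\big[Me^{-u^2V/2}\big]=-\frac12e^{-S(u)/2}\sum_k\lambda_k\tanh(\lambda_ku)\,g(\lambda_ku).
\]
The function $g$ is increasing, $\lambda_ku\le\operatorname{arcosh}e^{S(u)}$, and $S'(u)=\sum_k\lambda_k\tanh(\lambda_ku)$. Since $V^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-u^2V/2}du$, the substitution $y=S(u)$ yields
\[
-\E\eta\le\frac1{\sqrt{2\pi}}\int_0^\infty g(\operatorname{arcosh}e^y)\,e^{-y/2}\,dy.
\]
The right side does not depend on $\lambda$, and equality holds in rank one. The substitution $y=\log\cosh u$ turns it into the stated integral. \qed

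\section{Proofs of the Finite-Sample Results}

Theorems~\ref{thm:finite} and~\ref{thm:iid} both follow from one statement about independent vectors that need not be identically distributed.

\begin{proposition}\label{prop:general}
Let $\xi_1,\dots,\xi_n$ be independent, centered, square-integrable elements of a separable Hilbert space, with covariance operators $\Sigma_j$. Put $H_{jk}=\langle\xi_j,\xi_k\rangle$ and $R_j=\sum_{k\ne j}H_{jk}^2$. Assume that $\sum_j\E R_j=1$, and let
\[
\ell=\sum_j\E R_j^2+\max_j\|\Sigma_j\|.
\]
Let $\gamma\in[0,1)$, and compute $\eta_{n,\gamma}$ after putting the vectors in a uniformly random order. Then
\[
\P(\eta_{n,\gamma}>z)\le1-\Phi(z)+C\ell^{\,c}\qquad(z\in\R),
\]
where $C,c>0$ depend only on $\gamma$. For $\gamma=0$, any $c<1/8$ is allowed, with $C$ depending on $c$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:general}}

We may assume $\ell\le1$. By the Cauchy--Schwarz inequality, $1/n\le\ell$. Generate the order from independent uniform times $\tau_j\in[0,1]$, and let $N_j$ be the rank of $\tau_j$. In this proof we index by the original labels, so $D_j=\sum_{k\ne j}H_{jk}\one\{\tau_k<\tau_j\}$. For weights $u_j$ that are functions of the times, put
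\[
T(u)=\Big(\sum_ju_jD_j,\ \sum_ju_j^2D_j^2\Big).
\]
The statistic $\eta_{n,\gamma}$ is the value of $m/\sqrt v$ at $T(u^*)$, where $u_j^*=(N_j/n)^{-\gamma}$.

Let $\eps=\ell^{1/14}$ if $\gamma>0$, and $\eps=1$ if $\gamma=0$. Put $w(t)=(t\vee\eps)^{-\gamma}$, so that $1\le w\le1/\eps$, and let $\tilde u_j=w(\tau_j)$. For random vectors in $\R^2$, let $d_3(S,S')$ be the supremum of $|\E F(S)-\E F(S')|$ over bounded $F\in C^3$ whose partial derivatives of orders one to three are bounded by $1$. Note that $d_3(S,S')\le\sqrt2\,\E|S-S'|$.

\paragraph{Step 1: Changing the weights.} If $\gamma=0$, then $u^*=\tilde u$. Suppose $\gamma>0$. Given the times, the $H_{jk}$ with $j<k$ are orthogonal, and hence so are the $D_j$. Given $(\tau_j,N_j)$, the event $\{\tau_k<\tau_j\}$ has probability $(N_j-1)/(n-1)\le N_j/n$. It follows that
\[
\E\Big(\sum_j(u_j^*-\tilde u_j)D_j\Big)^2=\E\sum_j(u_j^*-\tilde u_j)^2D_j^2\le\E\Big[\frac{N_1}n(u_1^*-\tilde u_1)^2\Big].
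\]
Compare both $u_1^*$ and $\tilde u_1$ with $w(N_1/n)$. The function $w$ is $\eps^{-2}$-Lipschitz and $\E(N_1/n-\tau_1)^2\le C/n$. So the right side is at most
\[
\frac2n\sum_{i\le\eps n}(i/n)^{1-2\gamma}+\frac C{n\eps^4}\le C\eps^{2-2\gamma}.
\]
The same argument gives $\E\sum_j(u_j^*)^2D_j^2\le C$. By the Cauchy--Schwarz inequality, $\E|T(u^*)-T(\tilde u)|\le C\eps^{1-\gamma}$.

\paragraph{Step 2: Reduction to a bilinear form.} Let $\zeta_j=(\xi_j,\tau_j)$, and let $\E_j$ denote integration over $\zeta_j$ alone. Put $Y_j=\tilde u_j^2D_j^2-\E_j[\tilde u_j^2D_j^2]$. Let $D_j^k$ be $D_j$ with its $k$th term deleted, and define $Y_j^k$ from $D_j^k$ in the same way.

For $j\ne k$, the variable $Y_j^k$ does not depend on $\zeta_k$, while $\E_kY_k=\E_kY_k^j=0$. Hence $\E[Y_jY_k]=\E[(Y_j-Y_j^k)(Y_k-Y_k^j)]$, and
\[
\E\Big(\sum_jY_j\Big)^2\le\sum_j\E Y_j^2+\sum_{j\ne k}\E(Y_j-Y_j^k)^2.
\]
Given $\xi_j$ and the times, the terms of $D_j$ are independent and centered. This gives
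\[
\E D_j^4\le4\E R_j^2,\qquad
\E\big(D_j^2-(D_j^k)^2\big)^2\le8\E\big[H_{jk}^2(D_j^k)^2\big]+2\E H_{jk}^4\le8\E[H_{jk}^2R_j].
\]
Summing these bounds yields $\E(\sum_jY_j)^2\le C\eps^{-4}\ell$.

Next, let $C_{jk}=\sum_{i\notin\{j,k\}}\Sigma_i$. Then
\[
\sum_i\E_i[\tilde u_i^2D_i^2]=\sum_{j,k}q_{jk},\qquad q_{jk}=\langle\xi_j,C_{jk}\xi_k\rangle\int_{\tau_j\vee\tau_k}^1w^2dt.
\]
Put $r_j=\langle\xi_j,C_{jj}\xi_j\rangle=\E[R_j\mid\xi_j]$. These variables are independent, with $\sum_j\E r_j=1$ and $\sum_j\E r_j^2\le\ell$. Since $0\preceq C_{jk}\preceq C_{jj}$, we have $|q_{jk}|\le\eps^{-2}\sqrt{r_jr_k}$. In particular, $\sum_jq_{jj}$ has variance at most $\eps^{-4}\ell$, and its mean is $v_0=\int_0^1tw^2dt$. Thus $T(\tilde u)$ is within $C\eps^{-2}\sqrt\ell$ in $L^1$ of
\[
S=(0,v_0)+\sum_{j<k}g_{jk}(\zeta_j,\zeta_k),\qquad g_{jk}=\big(w(\tau_j\vee\tau_k)H_{jk},\ 2q_{jk}\big).
\]
Each $g_{jk}$ is centered in each of its two arguments.

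\paragraph{Step 3: Gaussian replacement.} Let $\mathcal G_j$ be independent isonormal Gaussian processes on the spaces $L^2(\mathrm{Law}\,\zeta_j)$. For $j=1,\dots,n$ in turn, replace evaluation at $\zeta_j$ by application of $\mathcal G_j$ in that argument. Call the final vector $S^G$.

At the $j$th step, let $\Delta_j$ and $\Delta_j'$ be the sums of the terms involving the index $j$, before and after the replacement. Given all the other coordinates, both are centered and they have the same covariance matrix. Taylor's theorem gives
\[
d_3(S,S^G)\le C\sum_j\big(\E|\Delta_j|^3+\E|\Delta_j'|^3\big).
\]
Let $\beta_j=\sum_{k\ne j}|g_{jk}(\zeta_j,\zeta_k)|^2$. Given $\zeta_j$, the terms of $\Delta_j$ are independent and centered. Replacing a centered variable by a Gaussian one with the same variance multiplies its fourth moment by at most $3$. Apply this, coordinate by coordinate, first to the terms of $\Delta_j$ that were already replaced, and then to $\Delta_j'$. The result is
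\[
\E|\Delta_j|^2=\E|\Delta_j'|^2=\E\beta_j,\qquad\E|\Delta_j|^4+\E|\Delta'_j|^4\le C\E\beta_j^2.
\]
Now $\beta_j\le4\eps^{-4}(R_j+r_j\sum_{k\ne j}r_k)$ and $\E(\sum_kr_k)^2\le2$. Hence $\sum_j\E\beta_j\le C\eps^{-4}$ and $\sum_j\E\beta_j^2\le C\eps^{-8}\ell$. By the Cauchy--Schwarz inequality, $d_3(S,S^G)\le C\eps^{-6}\sqrt\ell$.

\paragraph{Step 4: Identifying the Gaussian form.} The processes $W_j(t)=\mathcal G_j(\xi_j\one\{\tau_j\le t\})$ are independent Brownian motions with covariances $\Sigma_j$. The replacement turns $w(\tau_j)\one\{\tau_k<\tau_j\}H_{jk}$ into $\int w\langle W_k,dW_j\rangle$, and it turns $q_{jk}$ into $\int w^2\langle W_j,C_{jk}W_k\rangle dt$.

The sum $\sum_j\int w^2\langle W_j,C_{jj}W_j\rangle dt$ has mean $v_0$ and variance at most $2\eps^{-4}\sum_j(\E r_j)^2\le2\eps^{-4}\ell$. Substitute it for $v_0$, and write $W_j=\Sigma_j^{1/2}\mathbf B_j$, where $\mathbf B=(\mathbf B_j)$ is a cylindrical Brownian motion. We find that $S^G$ is within $C\eps^{-2}\sqrt\ell$ in $L^1$ of
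\begin{equation}\label{eq:A}
\Big(\int_0^1w\langle A\mathbf B,d\mathbf B\rangle,\ \int_0^1w^2\|A\mathbf B\|^2dt\Big),\qquad A_{jk}=\Sigma_j^{1/2}\Sigma_k^{1/2}\one\{j\ne k\}.
\end{equation}
The block operator $A$ is self-adjoint, and its eigenvalues $a_k$ satisfy $\sum_ka_k^2=\sum_{j\ne k}\operatorname{tr}(\Sigma_j\Sigma_k)=1$. Restoring the diagonal blocks $\Sigma_j$ makes it positive semidefinite. Therefore $a_k\ge-\ell$ for all $k$.

In an eigenbasis, \eqref{eq:A} equals $\sum_k(a_km_k,a_k^2v_k)$, where the $(m_k,v_k)$ are independent copies of $(\int wB_1dB_1,\int w^2B_1^2dt)$. Their moments are bounded in terms of $\gamma$ alone. Change the signs of the negative $a_k$ one at a time. The two vectors $(\pm a_km_k,a_k^2v_k)$ have the same mean, their second moments differ by $O(|a_k|^3)$, and their third absolute moments are $O(|a_k|^3)$. The total cost in $d_3$ is thus at most $C\sum_{a_k<0}|a_k|^3\le C\ell$.

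Let $(M,V)$ be the pair \eqref{eq:MV} with this $w$ and $\lambda_k=|a_k|$. Steps 1--4 show that
\begin{equation}\label{eq:d3}
d_3\big(T(u^*),(M,V)\big)\le Ch^4,\qquad h^4=\begin{cases}\ell^{1/2},&\gamma=0,\\ \ell^{(1-\gamma)/14},&0<\gamma<1.\end{cases}
\end{equation}

\paragraph{Step 5: Removing the smoothing.} Let $E\subset\R^2$ be a Borel set and $E^h$ its $h$-neighborhood. Mollification gives a function between $\one_E$ and $\one_{E^h}$ whose first three derivatives are $O(h^{-3})$. By \eqref{eq:d3},
\[
\P(T(u^*)\in E)\le\P((M,V)\in E^h)+Ch.
\]
Fix $\vartheta\in(0,1/3)$. The variable $M$ lies in the second Wiener chaos and has variance at most $1/(2-2\gamma)$, so each of its moments is bounded. By \eqref{eq:neg} and $w\ge1$, so is each moment of $1/V$. Outside an event of probability $C_\vartheta h$, we therefore have $|M|\le h^{-\vartheta}$ and $V\ge2h^\vartheta$. In that case $m/\sqrt v$ varies by at most $Ch^{1-3\vartheta}$ on the ball of radius $h$ about $(M,V)$.

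Take $E=\{m/\sqrt v>z\}$. Theorem~\ref{thm:limit}(a) gives
\[
\P(\eta_{n,\gamma}>z)\le\P\big(\eta(\lambda,w)>z-Ch^{1-3\vartheta}\big)+C_\vartheta h\le1-\Phi(z)+C_\vartheta h^{1-3\vartheta}.
\]
Since $\vartheta$ can be arbitrarily small, the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Under $\mathbf H_0$, the law of the data is unchanged if we swap $X_j$ and $Y_j$ according to independent fair signs $\epsilon_j$ and then reorder the pairs uniformly at random. These operations leave $\K$ and $\rho_n$ unchanged. So it suffices to prove the bound for fixed data, with the probability taken over the signs and the order. We may assume $\rho_n\le1$.

Let $\Gamma^2=\sum_{i\ne j}H_{ij}^2$, and apply Proposition~\ref{prop:general} to the vectors $\epsilon_j\xi_j/\sqrt\Gamma$. Their covariance operators have norms $H_{jj}/\Gamma\le\rho_n$. The Gram matrix $H$ is positive semidefinite and $\|H\|\le\Gamma+\max_iH_{ii}\le2\Gamma$. Therefore
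\[
R_j\le\frac{(H^2)_{jj}}{\Gamma^2}\le\frac{\|H\|H_{jj}}{\Gamma^2}\le2\rho_n.
\]
As $\sum_jR_j=1$, we obtain $\ell\le3\rho_n$. \qed

\subsection{Proof of Theorem~\ref{thm:iid} and Corollary~\ref{cor:fixed}}

Reordering does not change the law of an i.i.d.\ sample. Apply Proposition~\ref{prop:general} to $\xi_j/(n(n-1)\sigma^2)^{1/4}$. Expanding the square gives $\sum_j\E R_j^2\le2L_n$. Also $\|\Sigma_j\|\le2/n\le2L_n$, because $\E[G_{12}^2G_{13}^2]\ge\sigma^4$. So $\ell\le4L_n$, which proves the inequality in Theorem~\ref{thm:iid}. Its last assertion holds because the proofs of Theorems~\ref{thm:cons} and~\ref{thm:alt}(a) use only that the $\xi_i$ are i.i.d.

In the setting of Corollary~\ref{cor:fixed}, $L_n\to0$. The operator $A$ in \eqref{eq:A} is $(\one\one^\top-I)\otimes\Sigma/(\sigma\sqrt{n(n-1)})$. Its positive eigenvalues are $\sqrt{1-1/n}\,\lambda_k/\sigma$, and the squares of its negative eigenvalues sum to $1/n$. Also $(t\vee\eps)^{-\gamma}\to t^{-\gamma}$ in $L^2(t\,dt)$. So the pair $(M,V)$ in \eqref{eq:d3} converges in law to the pair \eqref{eq:MV} for $\lambda/\sigma$ and $t^{-\gamma}$, and hence so does $T(u^*)$. The continuous mapping theorem gives the limit of $\eta_{n,\gamma}$. By Theorem~\ref{thm:limit}(b), this limit has negative mean. \qed

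\subsection{Proof of Proposition~\ref{prop:rho}}

In case (i), $\E H_{11}<\infty$ implies $\max_iH_{ii}/n\to0$ almost surely. The law of large numbers for U-statistics gives $n^{-2}\sum_{i\ne j}H_{ij}^2\to\sigma^2>0$.

In case (ii), $H_{ii}\le4$. The sum $\sum_{i\ne j}H_{ij}^2$ has mean $n(n-1)\sigma^2$ and variance at most $CL_nn^4\sigma^4$, and $L_n\to0$ by \eqref{eq:bdd}. So $\rho_n=O_P(1/(n\sigma))$.

In case (iii), the kernel converges uniformly, in probability, to a fixed kernel for which $\sigma>0$. Hence $n^{-2}\sum_{i\ne j}H_{ij}^2$ has a positive limit, while $H_{ii}\le4$. \qed

\section{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:alt}}

Write $D_i=\bar D_i+J_i$, where
\[
\bar D_i=\sum_{j<i}G_{ij},\qquad J_i=(i-1)\delta^2+(i-1)\langle\mu,\bar\xi_i\rangle+\sum_{j<i}\langle\mu,\bar\xi_j\rangle.
\]
The $\bar D_i$ are martingale differences. Put
\[
m_n=\E M_{n,\gamma}=\delta^2\sum_{i\le n}\frac{i-1}{i^\gamma},\qquad
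t_n^2=\Var\Big(\sum_{i\le n}i^{-\gamma}\bar D_i\Big)=\sigma^2\sum_{i\le n}\frac{i-1}{i^{2\gamma}}.
\]
Then $m_n\asymp\delta^2n^{2-\gamma}$ and $t_n^2\asymp\sigma^2n^{2-2\gamma}\Lambda_n$. In $\sum_ii^{-\gamma}J_i$, the coefficient of $\langle\mu,\bar\xi_j\rangle$ is at most $n^{1-\gamma}(1+\log(n/j))$, and $\E\langle\mu,\bar\xi_j\rangle^2\le\|\Sigma\|\delta^2$. Hence
\begin{equation}\label{eq:J}
\Var\Big(\sum_ii^{-\gamma}J_i\Big)+\sum_ii^{-2\gamma}\E J_i^2\le Cn^{3-2\gamma}\big(\|\Sigma\|\delta^2+\delta^4\big)
\le C\sigma^2n^{2-2\gamma}\Big(\frac{\|\Sigma\|}\sigma s_n+\frac{s_n^2}n\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cons}}

If $\eta_{n,\gamma}\le z$, then $M_{n,\gamma}\le m_n/2$ or $z^2V_{n,\gamma}\ge m_n^2/4$. By the inequalities of Chebyshev and Markov,
\[
\P(\eta_{n,\gamma}\le z)\le\frac{4\big(\Var M_{n,\gamma}+z^2\E V_{n,\gamma}\big)}{m_n^2}.
\]
By \eqref{eq:J} and $\|\Sigma\|\le\sigma$, both $\Var M_{n,\gamma}$ and $\E V_{n,\gamma}$ are at most $C\sigma^2n^{2-2\gamma}(\Lambda_n+s_n+s_n^2/n)$. Since $m_n^2\asymp\sigma^2n^{2-2\gamma}s_n^2$, the bound follows. \qed

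\subsection{Proof of Theorem~\ref{thm:alt}}

We apply the martingale central limit theorem after removing the first $i_0$ rows. Let $u_i=i^{-\gamma}\one\{i>i_0\}$ and $A_j=\sum_{j<i\le n}u_i^2$. The martingale $\sum_iu_i\bar D_i$ has predictable variation
\[
Q=\sum_{j,k}A_{j\vee k}\langle\bar\xi_j,\Sigma\bar\xi_k\rangle,\qquad \E Q=\sigma^2\sum_iu_i^2(i-1).
\]
The terms of $Q$ with $j\le k$ are uncorrelated, and $\E\langle\bar\xi_1,\Sigma\bar\xi_2\rangle^2=\operatorname{tr}\Sigma^4\le\|\Sigma\|^2\sigma^2$. Write $g_4=\E G_{12}^4$ and $g_{22}=\E[G_{12}^2G_{13}^2]$. Then
\begin{equation}\label{eq:clt}
\sum_iu_i^4\E\bar D_i^4+\Var Q\le\sum_iu_i^4\big(ig_4+3i^2g_{22}\big)+\sum_jA_j^2\big(g_{22}+4j\|\Sigma\|^2\sigma^2\big).
\end{equation}
Suppose that the right side is $o((\E Q)^2)$. Then $\sum_iu_i\bar D_i/\sqrt{\E Q}\dto\mathrm N(0,1)$ by \citet[Corollary~3.1]{hh}. Also $\sum_iu_i^2\bar D_i^2/\E Q\to1$ in probability, because $\E(\sum_iu_i^2\bar D_i^2-Q)^2\le\sum_iu_i^4\E\bar D_i^4$.

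\paragraph{Part (a).} Fix $\eps\in(0,1)$ and take $i_0=\lfloor\eps n\rfloor$. The right side of \eqref{eq:clt} is at most $C_\eps t_n^4(L_n+\|\Sigma\|^2/\sigma^2)=o(t_n^4)$. The removed rows contribute $O(\eps^{2-2\gamma}t_n^2)$ both to the variance and to the expected sum of squares. Letting $n\to\infty$ and then $\eps\to0$ gives
\begin{equation}\label{eq:joint}
\Big(\frac1{t_n}\sum_ii^{-\gamma}\bar D_i,\ \frac1{t_n^2}\sum_ii^{-2\gamma}\bar D_i^2\Big)\dto(Z,1),\qquad Z\sim\mathrm N(0,1).
\end{equation}
The bound \eqref{eq:J} is $o(t_n^2)$. Therefore $(M_{n,\gamma}-m_n)/t_n\dto Z$, and the triangle inequality in $\R^n$ gives $\sqrt{V_{n,\gamma}}/t_n\to1$ in probability. Finally,
\[
\frac{m_n}{t_n}=(1+o(1))\frac{\sqrt{2-2\gamma}}{2-\gamma}\cdot\frac{n\delta^2}\sigma\to e_\gamma s.
\]
For $\gamma=0$ we have $t_n^2=\binom n2\sigma^2$, which gives the statement about $U_n$.

\paragraph{Part (b).} Take $i_0=\lceil1/\sigma\rceil$. Since $\sigma$ is bounded, $i_0\asymp1/\sigma$. Thus $\E Q\sim\tilde t_n^{\,2}$, where $\tilde t_n^{\,2}=\sigma^2\log(n\sigma)$. We have $A_j\le1/(j\vee i_0)$. By \eqref{eq:bdd}, the right side of \eqref{eq:clt} is at most
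\[
C\Big(\frac{\sigma^2}{i_0^2}+\frac{\sigma^3}{i_0}+\sigma^4\big(1+\log(n/i_0)\big)\Big)=O\big(\sigma^4\log(n\sigma)\big)=o(\tilde t_n^{\,4}).
\]
The removed rows may carry a sizeable share of the variance, but they are negligible in $L^1$:
\[
\sum_{i\le i_0}\frac{\E|\bar D_i|}i\le i_0\E|G_{12}|\le4i_0\E|H_{12}|=O(\sigma)=o(\tilde t_n).
\]
This also bounds the expected square root of their sum of squares. So \eqref{eq:joint} holds with $\tilde t_n$ in place of $t_n$. As $s_n=O(\sqrt{\log(n\sigma)})$, the bound \eqref{eq:J} is $o(\tilde t_n^{\,2})$. We conclude as in part (a), now with $m_n/\tilde t_n=(1+o(1))s_n\sqrt{2/\log(n\sigma)}\to s$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

Write $\nu=\nu_n\ge1$. Constants may depend on $d$, $\beta$, $R$ and $r$.

\subsection{Moments of the Gaussian kernel}

For real $f,g\in L^2(\R^d)$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
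\iint e^{-\nu|x-y|^2}f(x)g(y)\,dx\,dy=\Big(\frac\pi\nu\Big)^{d/2}\int e^{-|\omega|^2/4\nu}\,\overline{\mathcal Ff}\,\mathcal Fg\,d\omega.
\end{equation}
Let $p,q\in\mathcal W$. Then \eqref{eq:planch} and $|H_{12}|\le2$ yield
\begin{equation}\label{eq:upper}
\sigma^2\le\E H_{12}^2\le2\E|H_{12}|\le C\nu^{-d/2}.
\end{equation}
Taking $f=g=p-q$ and restricting the integral to $|\omega|^2\le\nu$ gives
\begin{equation}\label{eq:signal}
\delta^2\ge c\nu^{-d/2}\big(\|p-q\|_2^2-4R^2\nu^{-\beta}\big).
\end{equation}

For a lower bound on $\sigma$, let $\Sigma_P$ be the covariance operator of $\K(X_1,\cdot)$, and let $k(x)=\E\K(x,X_1)$. Since $\Sigma\succeq\Sigma_P$,
\[
\sigma^2\ge\operatorname{tr}\Sigma_P^2\ge\E\K(X_1,X_2)^2-2\E k(X_1)^2.
\]
By \eqref{eq:planch}, the first term is at least $c\nu^{-d/2}(\|p\|_2^2-R^2\nu^{-\beta})$. The Cauchy--Schwarz inequality gives $\|k\|_\infty\le C\nu^{-d/4}$, and $\E k(X_1)\le C\nu^{-d/2}$. So the second term is $O(\nu^{-3d/4})$. Hence, for some $\nu_0$,
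\begin{equation}\label{eq:lower}
\sigma^2\ge c\nu^{-d/2}\qquad\text{if }\|p\|_2\ge r\text{ and }\nu\ge\nu_0.
\end{equation}
For a fixed $p$, this bound extends to all $\nu\ge1$, because $\operatorname{tr}\Sigma_P^2$ is positive and continuous in $\nu$.

\subsection{Proof of part (a)}

The chosen bandwidth satisfies $\nu\to\infty$ and $\nu=o(n^{4/d})$. Along any sequence of null densities with $\|p\|_2\ge r$, the bounds \eqref{eq:upper} and \eqref{eq:lower} give $n\sigma\to\infty$ and $\E|H_{12}|=O(\sigma^2)$. For $\gamma<1$, validity follows from Theorem~\ref{thm:finite} and Proposition~\ref{prop:rho}(ii). For $\gamma=1$, it follows from Theorem~\ref{thm:alt}(b) with $s=0$.

Under the alternative, $\nu^{-\beta}=(\Delta^*_{n,\gamma})^2=o(\Delta_n^2)$. By \eqref{eq:upper} and \eqref{eq:signal}, uniformly over the alternatives,
\[
s_n\ge cn\nu^{-d/4}\Delta_n^2=c\sqrt{\Lambda_n}\,\big(\Delta_n/\Delta^*_{n,\gamma}\big)^2.
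\]
Theorem~\ref{thm:cons} shows that the power tends to one uniformly.

\subsection{Proof of part (b)}

Let $p$ be a centered isotropic Gaussian density whose variance is large enough that its Sobolev norm is at most $R/2$. Put
\[
q(x)=p(x)\big(1+a\sin(Nx_1)\big),\qquad a=\frac{2\Delta_n}{\|p\|_2},\qquad N=c_0a^{-1/\beta}.
\]
Then $a\to0$ and $N\to\infty$. For large $n$, $q$ is a density, and $\|p-q\|_2\sim a\|p\|_2/\sqrt2$ exceeds $\Delta_n$. We have
\[
\mathcal F(q-p)(\omega)=\frac a{2i}\big(\mathcal Fp(\omega-Ne_1)-\mathcal Fp(\omega+Ne_1)\big).
\]
So the Sobolev norm of $q-p$ is at most $CaN^\beta$, and $q\in\mathcal W$ if $c_0$ is small.

Split the integral in \eqref{eq:planch} at $|\omega|=N/2$. The Gaussian decay of $\mathcal Fp$ and $\nu\ge1$ give
\[
\delta^2\le Ca^2\nu^{-d/2}e^{-cN^2/\nu}.
\]
By \eqref{eq:upper} and \eqref{eq:lower}, $\sigma\asymp\nu^{-d/4}$. Hence $n\sigma\to\infty$, $\E|H_{12}|=O(\sigma^2)$, and
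\[
s_n\le Cna^2\nu^{-d/4}e^{-cN^2/\nu}.
\]

If $n\sigma\le1/a$, this gives $s_n\le Ca^2n\sigma\le Ca\to0$. If $n\sigma>1/a$, then $\log(n\sigma)\ge c\log n$. Since $x^{d/4}e^{-cx}$ is bounded on $[0,\infty)$, we also have
\[
s_n\le Cna^2N^{-d/2}\le Cn\Delta_n^{(d+4\beta)/(2\beta)}=o\big(\sqrt{\log n}\big).
\]
In both cases $s_n/\sqrt{\log(n\sigma)}\to0$. By Theorem~\ref{thm:alt}(b), $\eta_{n,1}\dto\mathrm N(0,1)$ along these alternatives, so the power against them tends to $\alpha$. \qed

\end{document}
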